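# Short Convergence Proofs for Two-Channel Primal and Multi-channel Dual Interference Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

We give short proofs of the convergence theorems of Huang, Berry and Honig for distributed interference pricing with sufficiently concave utilities. The noise and the minimum powers are assumed positive, and each utility has relative risk aversion between 1 and 2 over the signal-to-interference ratios that the algorithm can produce. With two channels and any number of users, the primal algorithm converges to the unique optimal power allocation under arbitrary asynchronous updates. With any number of channels, the dual algorithm converges geometrically, provided that the dual updates are small and synchronous and the other updates settle between them. Both results follow from one elementary inequality, without game theory, fixed-point theorems or a logarithmic change of variables. An example shows that, for the dual algorithm, it is not enough to impose the risk aversion condition at feasible allocations only.

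## 1 Introduction

Transmitters that share a frequency band lower each other's Signal-to-Interference plus Noise Ratio (SINR). In the asynchronous distributed pricing (ADP) scheme of Huang, Berry and Honig [1, 2], each receiver announces its marginal cost of interference on each channel. Each transmitter then chooses the powers that maximize its utility less the announced costs. The main result of [1] is that, for a class of concave utilities, this leads to the allocation with the largest total utility. Theorem 3 of [1] states this for a *primal* algorithm on two channels. Theorem 6 of [1] states it for a *dual* algorithm on any number of channels.

Here we look for a direct proof. The argument outlined in [1], with details deferred to [2], recasts the primal algorithm as best response dynamics in a fictitious game. It verifies that the game is supermodular, applies the theory of such games, and identifies the fixed points with Kuhn-Tucker points. Strict concavity in the logarithms of the powers then shows that there is only one such point.

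Our proof compares the upper and lower limits of each power, after widening the interval between them to include an arbitrary optimal allocation. The users' first-order conditions give an inequality between the utility gradients at the two ends. The Cauchy–Schwarz inequality gives the strict reverse inequality unless the ends coincide. Convergence, optimality and uniqueness thus come from a single comparison. We never need monotonicity or continuity of the constrained best response map, or sufficiency of the Kuhn-Tucker conditions.

Several ingredients come from related work. The monotonicity properties in Lemma 1 are those behind the supermodularity in [1, 2]. Trapping an asynchronous process between upper and lower bounds is a standard idea [3, 4]. Lemma 2 is a finite-difference relative of the concavity in logarithmic variables used in [1, 2, 5]. The last step for the dual algorithm is an error bound argument in the style of Luo and Tseng [6]. Other approaches show that an objective increases at each step, either for sequential updates with current prices [7] or for modified surrogate updates [8], or they assume a contractive update map [9]. We know of no earlier proof of the asynchronous two-channel theorem other than that of [1, 2].

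Theorem 3 below contains Theorem 3 of [1], and allows the risk aversion to range over all of $[1,2]$ instead of a strict subinterval. Theorem 4 gives Theorem 6 of [1], under the same two assumptions on the timing of updates, with one correction. The dual algorithm visits infeasible powers, and we require the risk aversion condition at those powers too. Section 4 shows that the statement is false if the condition is imposed only at feasible SINRs. We do not treat the results of [1] for rate utilities.

## 2 System Model

There are $M$ users and $K$ channels. On channel $k$, the gain from transmitter $i$ to receiver $j$ is $h_{ij}^k\ge 0$, with $h_{ii}^k>0$, and the noise power is $n_0^k>0$. Let $p^k=(p_1^k,\dots,p_M^k)$ be the powers on that channel. User $i$'s noise plus interference and SINR are

$$N_i^k(p^k)=n_0^k+\sum_{j\ne i}h_{ji}^kp_j^k,\qquad \gamma_i^k(p^k)=\frac{h_{ii}^kp_i^k}{N_i^k(p^k)}.$$

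Each utility $u_i^k$ is increasing, strictly concave and twice differentiable on $(0,\infty)$, so its derivative is positive. The network problem is

$$\max_{p:\ p_i\in\mathcal P_i\ \forall i}\ U(p)=\sum_{k}\sum_{i}u_i^k\big(\gamma_i^k(p^k)\big),\tag{P1}$$

where

$$\mathcal P_i=\Big\{p_i:\ \sum_k p_i^k\le P_i^{\max},\ \ p_i^k\ge P_i^{\min}\ \ \forall k\Big\}.$$

Throughout, $0<KP_i^{\min}\le P_i^{\max}$. A maximizer exists by compactness.

Both algorithms keep each $p^k$ in a box $\mathcal B=\prod_i[P_i^{\min},Q_i]$, with caps

$$Q_i\ \ge\ Q_i^0:=P_i^{\max}-(K-1)P_i^{\min}.$$

When $Q=Q^0$, the box is exactly the set of vectors $p^k$ that occur in feasible allocations. Let $G_i^k(\gamma)=-\gamma\,u_i^{k\prime\prime}(\gamma)/u_i^{k\prime}(\gamma)$ be the coefficient of relative risk aversion. Our assumption is

$$1\le G_i^k\big(\gamma_i^k(x)\big)\le 2\qquad\text{for all } i,\ k \text{ and } x\in\mathcal B.\tag{G}$$

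For the rest of this section we fix a channel and drop the index $k$. For $x\in\mathcal B$, write $w_i(x)=\gamma_i(x)\,u_i'(\gamma_i(x))$ and

$$m_i(x)=\frac{w_i(x)}{x_i},\qquad C_i(x)=\frac{w_i(x)}{N_i(x)},\qquad c_i(x)=\sum_{j\ne i}h_{ij}C_j(x).$$

Here $m_i$ is user $i$'s marginal utility of power, $C_i$ is the interference price it announces, and $c_i$ is its cost per unit of power. The partial derivative of total utility with respect to $x_i$ is

$$g_i(x)=m_i(x)-c_i(x).$$

**Lemma 1** *Under (G), the function $\gamma u_i'(\gamma)$ is nonincreasing on the interval $\gamma_i(\mathcal B)$. On $\mathcal B$, $m_i$ is nondecreasing in $x_j$ for $j\ne i$, and $C_i$ is nonincreasing in every coordinate.*

*Proof.* We have $(\gamma u_i')'=(1-G_i)u_i'\le0$ and $(\gamma^2u_i')'=(2-G_i)\gamma u_i'\ge0$. The SINR $\gamma_i$ is increasing in $x_i$ and nonincreasing in the other powers. The first inequality therefore gives the claim for $m_i$ and the dependence of $C_i$ on $x_i$. For the other coordinates, apply the second inequality to $C_i=\gamma_i^2u_i'(\gamma_i)/(h_{ii}x_i)$. ∎

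Total utility need not be concave in the powers. The next inequality is our substitute for concavity. All norms are Euclidean.

**Lemma 2** *Under (G), there is a $\sigma>0$ with the following property. Let $x,y\in\mathcal B$ and $d=y-x$, and let $\nu\ge0$ satisfy $(g_i(y)-\nu_i)d_i\ge0$ for every $i$. Then*

$$\sum_i\big(g_i(x)-\nu_i\big)d_i\ \ge\ \sigma\|d\|^2 .$$

*Proof.* Put $\alpha_i=y_i/x_i$, $\beta_i=N_i(y)/N_i(x)$ and $\delta_i=N_i(y)-N_i(x)=\sum_{j\ne i}h_{ji}d_j$. Collecting terms by receiver gives $\sum_i g_id_i=\sum_i(m_id_i-C_i\delta_i)$ at any point of $\mathcal B$. In particular,

$$\sum_i g_i(x)d_i=\sum_i w_i(x)(\alpha_i-\beta_i),\qquad \sum_i g_i(y)d_i=\sum_i w_i(y)\Big(\frac1{\beta_i}-\frac1{\alpha_i}\Big).$$

Since $\gamma_i(y)/\gamma_i(x)=\alpha_i/\beta_i$, Lemma 1 gives $w_i(x)(\alpha_i-\beta_i)\ge w_i(y)(\alpha_i-\beta_i)$. Hence

$$\begin{aligned}\sum_i\big(g_i(x)-g_i(y)\big)d_i&\ge\sum_i w_i(y)\Big[\frac{(\alpha_i-1)^2}{\alpha_i}-\frac{(\beta_i-1)^2}{\beta_i}\Big]\\ &=\sum_i\Big[m_i(y)\frac{d_i^2}{x_i}-C_i(y)\frac{\delta_i^2}{N_i(x)}\Big].\end{aligned}$$

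Let $\rho=\max\{1-n_0/N_i(z): i\le M,\ z\in\mathcal B\}$, so that $0\le\rho<1$. By the Cauchy–Schwarz inequality,

$$\delta_i^2\le\Big(\sum_{j\ne i}h_{ji}x_j\Big)\sum_{j\ne i}h_{ji}\frac{d_j^2}{x_j}\le\rho\,N_i(x)\sum_{j\ne i}h_{ji}\frac{d_j^2}{x_j}.$$

Substituting, and collecting terms by transmitter, we obtain

$$\sum_i\big(g_i(x)-g_i(y)\big)d_i\ge\sum_i\big(m_i(y)-\rho c_i(y)\big)\frac{d_i^2}{x_i}.$$

Now $m_i-\rho c_i=(1-\rho)m_i+\rho g_i\ge(1-\rho)m_i+\rho(g_i-\nu_i)$. Adding $\sum_i(g_i(y)-\nu_i)d_i$ to both sides gives

$$\sum_i\big(g_i(x)-\nu_i\big)d_i\ge(1-\rho)\sum_i\frac{m_i(y)}{x_i}d_i^2+\sum_i\big(g_i(y)-\nu_i\big)d_i\Big(1+\rho\frac{d_i}{x_i}\Big).$$

The last sum is nonnegative because $d_i>-x_i$. Take $\sigma=(1-\rho)\min\{m_i(z)/Q_i: i\le M,\ z\in\mathcal B\}$. ∎

From now on, $\sigma$ is the smallest of these constants over the $K$ channels.

## 3 Asynchronous Distributed Pricing Algorithms

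We recall each algorithm from [1] and then prove its convergence. Update instants are numbered $t=1,2,\dots$. Each variable is updated infinitely often and keeps its value between updates. Updates may be simultaneous.

### 3.1 Primal ADP (PADP) Algorithm

Given the prices $\pi$ and the other users' powers, user $i$'s surplus is

$$s_i(p_i;p_{-i},\pi)=\sum_k\Big(u_i^k\big(\gamma_i^k(p^k)\big)-p_i^k\sum_{j\ne i}h_{ij}^k\pi_j^k\Big).$$

It is strictly concave in $p_i$, so it has a unique maximizer on $\mathcal P_i$.

**Algorithm 1 (PADP)**

1. *Initialization:* choose any $p_i(0)\in\mathcal P_i$ and $\pi(0)\ge0$.
2. *Power update:* set $p_i(t)$ to the maximizer of $s_i(\,\cdot\,;p_{-i}(t-1),\pi(t-1))$ on $\mathcal P_i$.
3. *Price update:* set $\pi_i^k(t)=C_i^k(p^k(t-1))$.

For this algorithm we take $Q=Q^0$. Condition (G) then concerns only feasible SINRs, so it follows from the hypothesis of [1, Theorem 3].

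**Theorem 3** *Let $K=2$, and let (G) hold with $Q=Q^0$. Then Problem P1 has a unique optimal solution $p^*$. For every initialization and update schedule, the PADP algorithm satisfies $p(t)\to p^*$ and $\pi_i^k(t)\to C_i^k(p^{k*})$.*

*Proof.* Let $p^*$ be any optimal solution. Define

$$\bar p_i^k=\max\Big\{p_i^{k*},\ \limsup_{t}p_i^k(t)\Big\},\qquad \underline p_i^k=\min\Big\{p_i^{k*},\ \liminf_{t}p_i^k(t)\Big\}.$$

Both $\bar p^k$ and $\underline p^k$ lie in $\mathcal B$. Put $d=\bar p-\underline p\ge0$, $\bar g_i^k=g_i^k(\bar p^k)$ and $\underline g_i^k=g_i^k(\underline p^k)$. We will show that $d=0$.

Every price is recomputed infinitely often. By Lemma 1 and continuity, every limit point $\pi$ of the prices therefore satisfies

$$C_j^k(\bar p^k)\le\pi_j^k\le C_j^k(\underline p^k).\tag{1}$$

The prices $C_j^k(p^{k*})$ satisfy (1) as well.

*Step 1: first-order conditions.* Fix a user $i$, and let $\{k,l\}=\{1,2\}$ in either order. At each of its power updates, record $(x^1,x^2,v^1,v^2)$, where $x^k$ is the new power and $v^k$ is the partial derivative of the maximized surplus at that point. No feasible change can raise the surplus, whether it lowers a power, moves power between channels, or raises a power. Hence $x^1+x^2\le P_i^{\max}$, and

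$$x^k>P_i^{\min}\ \Rightarrow\ v^k\ge\max\{0,v^l\},\qquad\quad v^l>0\ \Rightarrow\ x^1+x^2=P_i^{\max}.\tag{2}$$

These properties pass to limits. By optimality of $p^*$, they also hold for the quadruple with $x^k=p_i^{k*}$ and $v^k=g_i^k(p^{k*})$.

Let $R$ consist of this quadruple and all limit points of the bounded sequence of records. The largest and smallest values of $x^k$ on $R$ are $\bar p_i^k$ and $\underline p_i^k$. After passing to a subsequence, each element of $R$ has the form

$$v^k=m_i^k(x^k,z_{-i})-\sum_{j\ne i}h_{ij}^k\pi_j^k,$$

where $\underline p_{-i}^k\le z_{-i}\le\bar p_{-i}^k$ and $\pi$ satisfies (1). Lemma 1 then shows that, on $R$,

$$x^k=\bar p_i^k\ \Rightarrow\ v^k\le\bar g_i^k,\qquad\quad x^k=\underline p_i^k\ \Rightarrow\ v^k\ge\underline g_i^k.\tag{3}$$

*Step 2: comparing the channels.* We claim that

$$\bar g_i^k\,d_i^k\ \ge\ \max\big\{0,\ \underline g_i^l\,d_i^l\big\}.\tag{4}$$

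If $d_i^k>0$, take an element of $R$ with $x^k=\bar p_i^k>P_i^{\min}$. By (2) and (3), $\bar g_i^k\ge v^k\ge0$. So the left side of (4) is always nonnegative.

It remains to consider $\underline g_i^l>0$ and $d_i^l>0$. Take an element with $x^l=\underline p_i^l$. Then $v^l\ge\underline g_i^l>0$ by (3), so $x^k=P_i^{\max}-\underline p_i^l$ by (2). The power constraint allows no larger value on $R$, so $x^k=\bar p_i^k$. The same constraint, at an element whose $l$th power is $\bar p_i^l$, gives $\underline p_i^k\le P_i^{\max}-\bar p_i^l$. Subtracting, we get $d_i^k\ge d_i^l>0$. In particular $x^k>P_i^{\min}$, so (2) and (3) give

$$\bar g_i^k\ge v^k\ge v^l\ge\underline g_i^l>0.$$

Multiplying this by $d_i^k\ge d_i^l$ proves (4).

*Step 3: summing.* On each channel, apply Lemma 2 with $x=\underline p^k$, $y=\bar p^k$ and $\nu_i=\max\{\bar g_i^k,0\}$. Its hypothesis holds because (4) gives $\nu_id_i^k=\bar g_i^kd_i^k$. Thus

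$$\sigma\|d\|^2\le\sum_{i,k}\big(\underline g_i^k-\bar g_i^k\big)d_i^k\le0,$$

where the second inequality is (4) summed over users and channels. So $d=0$ and $p(t)\to p^*$. Since $p^*$ was an arbitrary optimal solution, the optimal solution is unique. The prices converge by (1). ∎

### 3.2 Dual ADP (DADP) Algorithm

The dual algorithm enforces user $i$'s total power constraint through a dual price $\mu_i$. Write $e_i(p)=\sum_kp_i^k-P_i^{\max}$ for the user's excess power, and $[\,\cdot\,]^+$ for the componentwise positive part.

**Algorithm 2 (DADP)**

1. *Initialization:* choose any $p_i(0)\in\mathcal P_i$, $\pi(0)\ge0$ and $\mu(0)\ge0$.
2. *Dual price update:* replace $\mu_i$ by $[\mu_i+\kappa e_i(p)]^+$, where $\kappa>0$ is the step size.
3. *Power update:* replace $p_i^k$ by the maximizer on $[P_i^{\min},Q_i]$ of $u_i^k(\gamma_i^k(p^k))-p_i^k\big(\mu_i+\sum_{j\ne i}h_{ij}^k\pi_j^k\big)$.
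4. *Interference price update:* replace $\pi_i^k$ by $C_i^k(p^k)$.

The caps in [1] are $Q_i=P_i^{\max}$; we allow any $Q\ge Q^0$. We keep the two assumptions of [1].

A1) All users update their dual prices at the same instants.

A2) Steps 3 and 4 converge to a fixed point between consecutive dual updates.

Let $\mu(r)$ be the dual prices after the $r$th dual update, and let $p(r)$ be the powers at the fixed point that follows.

**Theorem 4** *Let $K$ be arbitrary, and let (G) hold on the box $\mathcal B$ used in step 3. Then Problem P1 has a unique optimal solution $p^*$. If A1 and A2 hold and $0<\kappa<2\sigma/K$, there is a $\tau<1$ such that $\|p(r)-p^*\|=O(\tau^r)$ from every initialization. The implied constant may depend on the initialization.*

*Proof.* At a fixed point of steps 3 and 4, the first-order conditions read

$$\big(g_i^k(p^k)-\mu_i\big)\big(z-p_i^k\big)\le0\qquad\text{for all } i,\ k\text{ and } z\in[P_i^{\min},Q_i].\tag{5}$$

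Suppose $(p,\mu)$ and $(q,\nu)$ both satisfy (5), with $\mu,\nu\ge0$. Condition (5) for $q$ supplies the hypothesis of Lemma 2 with $x=p^k$ and $y=q^k$. Condition (5) for $p$ lets us replace $g_i^k(p^k)$ by $\mu_i$ in its conclusion. Summing over channels gives

$$\langle\mu-\nu,\ e(q)-e(p)\rangle\ge\sigma\|p-q\|^2.\tag{6}$$

Let $p^*$ be optimal, and let $\Lambda$ be the set of $\mu^*\ge0$ such that $(p^*,\mu^*)$ satisfies (5) and $\mu_i^*e_i(p^*)=0$ for all $i$. A maximizer of a continuously differentiable function under linear constraints has Lagrange multipliers [10], so $\Lambda$ is nonempty. It is a product of closed intervals $\Lambda_i$. For two optimal solutions and their multipliers, the left side of (6) equals $\langle\mu,e(q)\rangle+\langle\nu,e(p)\rangle\le0$. Hence $p^*$ is unique.

Each $\mu^*\in\Lambda$ satisfies $\mu^*=[\mu^*+\kappa e(p^*)]^+$. The map $[\,\cdot\,]^+$ is nonexpansive, and $\|e(p)-e(q)\|^2\le K\|p-q\|^2$. Expanding the square and using (6), we find

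$$\|\mu(r+1)-\mu^*\|^2\le\|\mu(r)-\mu^*\|^2-\eta\,\|p(r)-p^*\|^2,$$

where $\eta=\kappa(2\sigma-\kappa K)>0$. If $D_r$ is the distance from $\mu(r)$ to $\Lambda$, then

$$D_{r+1}^2\le D_r^2-\eta\,\|p(r)-p^*\|^2.\tag{7}$$

Summing over $r$ shows that $p(r)\to p^*$.

For the rate, we bound $D_r$ one user at a time. If $e_i(p^*)<0$, then $\Lambda_i=\{0\}$. In this case $e_i(p(r))$ is eventually below a negative constant, so $\mu_i(r)=0$ for all large $r$.

If $e_i(p^*)=0$, then $\Lambda_i$ consists of the numbers $\lambda\ge0$ such that, for every $k$,

$$\lambda\le g_i^k(p^{k*})\ \text{ if } p_i^{k*}>P_i^{\min},\qquad \lambda\ge g_i^k(p^{k*})\ \text{ if } p_i^{k*}<Q_i.$$

For large $r$, each of these strict inequalities on $p^*$ also holds for $p(r)$. By (5), $\mu_i(r)$ then obeys the same bounds with $g_i^k(p^k(r))$ in place of $g_i^k(p^{k*})$. Its distance from the nonempty interval $\Lambda_i$ is thus at most $\max_k|g_i^k(p^k(r))-g_i^k(p^{k*})|$.

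Condition (G) bounds each $u_i^{k\prime\prime}$ on $\gamma_i^k(\mathcal B)$, so each $g_i^k$ is Lipschitz on $\mathcal B$. Hence $D_r\le L\|p(r)-p^*\|$ for all large $r$, with a constant $L>\sqrt\eta$ that does not depend on the initialization. Now (7) gives $D_{r+1}\le\tau D_r$ for large $r$, where $\tau=(1-\eta/L^2)^{1/2}$. It also gives $\|p(r)-p^*\|\le D_r/\sqrt\eta$, which completes the proof. ∎

Under (G), steps 3 and 4 do converge for any fixed $\mu\ge0$, so A2 restricts only the timing. To see this, take upper and lower limits on one channel. The argument for (3) gives $\bar g_i\ge\mu_i\ge\underline g_i$ whenever $d_i>0$. Lemma 2 with $\nu=\mu$ then forces $d=0$, and the limit is a fixed point by continuity.

## 4 Numerical Example

With $Q=Q^0$, Theorem 4 needs (G) only at feasible SINRs. With the larger caps $Q_i=P_i^{\max}$ of [1], that is not enough, as the following example shows. The example is not used in the proofs above.

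Let $M=K=2$, with all gains equal to 1, $n_0^k=1/4$, $P_i^{\min}=1$ and $P_i^{\max}=Q_i=3$. The feasible SINRs form the interval $J=[4/9,\,8/5]$. On channel 2, both users have utility $0.01\log\gamma$. A power update on this channel returns 1 whenever the user's dual price is at least $0.02$.

On channel 1, both users have a utility with $u'(\gamma)=1/\gamma$ on $J$. For the moment, extend $u'$ continuously by constants outside $J$. Then

$$\phi(x):=g_1^1(x,1)=g_2^1(1,x)=\begin{cases}\dfrac1x-\dfrac4{4x+1},&1\le x\le2,\\[2mm] \dfrac12-\dfrac{36}{(4x+1)^2},&2\le x\le3.\end{cases}$$

So $\phi>0.05$ on $[1,3]$, and its maximum is $\phi(3)=97/338$. Also,

$$g_2^1(3,1)=g_1^1(1,3)=\tfrac9{13}-\tfrac65<0.$$

Now round the two corners of $u'$ outside $J$ and tilt its flat parts slightly, so that $u$ becomes smooth and strictly concave. The two strict inequalities persist. The maximum of $\phi$ stays at 3, because $\phi'(3)>0$ and the maximum was unique. All four utilities have $G=1$ on $J$.

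Take any $\kappa\le0.01$. Start with all powers equal to 1 and $\mu=(0.03,\phi(3))$. Suppose one user's power on channel 1 is held at 1, while the other user $i$ alternates power updates with updates of all interference prices. At its current power $x$, user $i$'s objective has slope $\phi(x)-\mu_i$, and its second derivative is bounded. So in finitely many steps the power reaches 3 if $\mu_i<0.05$, and reaches 1 if $\mu_i>\phi(3)$.

Schedule user 1 first, which brings channel 1 to $(3,1)$. This remains a fixed point as long as $\mu_1\le\phi(3)$. The total powers are 4 and 2, so each dual update adds $\kappa$ to $\mu_1$ and subtracts $\kappa$ from $\mu_2$. When $\mu_1$ first exceeds $\phi(3)$, we have $0.02\le\mu_2<0.03$. Scheduling user 1 and then user 2 moves channel 1 to the fixed point $(1,3)$.

The roles are now exchanged, and the process repeats forever. Both dual prices stay at or above $0.02$, so channel 2 remains at $(1,1)$. Updating every power and interference price once more at each fixed point changes nothing, and gives a valid schedule satisfying A1 and A2. Yet in every $p(r)$ one user has total power 4, so the algorithm does not converge to a feasible allocation.

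## 5 Conclusions

One inequality for a single channel, Lemma 2, yields both convergence theorems under condition (G). For the primal algorithm with two channels, it forces the upper and lower limits of the powers to meet at the optimum. For the dual algorithm with any number of channels, it gives geometric convergence under A1 and A2 with a small step size. The primal proof uses the restriction to two channels in Step 2, where a lower limit on one channel determines an upper limit on the other. It does not settle asynchronous primal convergence with three or more channels.
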